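# LARGE DEVIATIONS OF REFLECTED DIFFUSIONS IN CONVEX SETS: A PROOF BY FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G\subset R^d$ be closed and convex, and let $x^\varepsilon$ be a diffusion with bounded Lipschitz coefficients and noise of size $\varepsilon$, normally reflected in $G$. We give a short proof of Dupuis' large deviations theorem for $x^\varepsilon$ on a finite time interval. A noiseless reflected path is steered toward $x^\varepsilon$ by a linear feedback. A single exponential local martingale then bounds both the tracking error and the energy of the control, and this yields the upper bound with explicit constants. The Itô inequality used in this step also gives the lower bound. The proof needs no time discretization, no estimate on the variation of the diffusion's reflection term, and no variational representation. The diffusion matrix may be degenerate.

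## 1. Introduction

This paper concerns the solution $x^\varepsilon$ of

$$x^\varepsilon(t)=x+\int_0^t b(x^\varepsilon)\,dr+\varepsilon\int_0^t\sigma(x^\varepsilon)\,dw+\xi^\varepsilon(t),\qquad 0\le t\le T, \tag{1.1}$$

where $b$ and $\sigma$ are bounded and Lipschitz, and $\xi^\varepsilon$ keeps the process in a closed convex set $G$ by pushing along inward normals. Dupuis [9, Theorem 3.1] proved the large deviations principle for $x^\varepsilon$ when $G$ is compact and $\sigma\sigma'$ is uniformly nondegenerate or has a special block form. Our purpose is to prove that theorem directly from Itô's formula, Girsanov's theorem and the maximal inequality.

Smooth domains had been treated by Anderson and Orey [2] and by Doss and Priouret [8]. The proof in [9] adapts the method of Azencott [4]. It freezes $\sigma$ on a time grid, applies Schilder's theorem and the contraction principle, and removes the grid by superexponential estimates that rest on Tanaka's bound [16] for the variation of the reflection term. Adams et al. [1] also use exponentially good approximations, for reflected McKean–Vlasov equations.

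The shortest earlier route known to us is the weak convergence method. Ren, Xu and Zhang [15] applied it to a wider class of equations, which already includes degenerate $\sigma$ and unbounded $G$. The criterion of Matoussi, Sabbagh and Zhang [12] shortens such arguments further. In this method the exponential estimates come from the variational representation of Boué and Dupuis [5], through the general theorem of Budhiraja and Dupuis [7].

We obtain the exponential estimate by a direct computation. Let $\Phi_x(s)$ be the set of paths with action at most $s$, and let $C$ bound $\sigma$. We show that for all $s,\varepsilon>0$,

$$P_x\Big\{\operatorname{dist}\big(x^\varepsilon,\Phi_x(s)\big)>c(s)\sqrt{2s\varepsilon}\Big\}\le\exp\Big(-\frac{s}{\varepsilon^2}+\frac{C^2T}{2\varepsilon}\Big). \tag{1.2}$$

Here $c(s)$ depends only on $s$, $T$ and the Lipschitz constant. To prove (1.2), we let a controlled path $y$ follow the diffusion, using the control $u=\sigma(x^\varepsilon)'(x^\varepsilon-y)/\varepsilon$.

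This device comes from control theory. Coupling a system to an auxiliary model is the "control with a guide" of Krasovskii and Subbotin [11], which Averboukh [3] applied to Markov games. Our feedback is a form of the regularized extremal shift used by Osipov and Kryazhimskii to reconstruct unknown inputs (see the survey [13]). The idea of estimating squared error and control energy together is also theirs. Rakhlin and Sridharan [14] derive martingale tail bounds from pathwise inequalities for adaptive strategies in a similar spirit. Our contribution is to observe that this feedback gives the large deviations upper bound with the exact rate. We have not found that argument in the literature. The remaining steps are standard, and their proofs are included.

Section 2 contains the assumptions and two lemmas on reflected ordinary differential equations. Section 3 states the theorem and proves the two probability bounds. The deterministic facts about the action functional are proved in section 4, and section 5 contains some comments.

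## 2. Assumptions, definitions and the Skorokhod problem

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|$ for the supremum norm on $[0,T]$, and $\|\cdot\|_2$ for the norm of $L^2=L^2[0,T]$. A prime denotes transposition, and $a=\sigma\sigma'$. The space of continuous $R^d$-valued paths starting at $x$ is $C_x[0,T]$. There are two standing assumptions.

(A1) $G\subset R^d$ is closed and convex, and $x\in G$.

(A2) The maps $b:G\to R^d$ and $\sigma:G\to R^{d\times d_1}$ are bounded by $C$ and Lipschitz with constant $K$.

Both follow from the assumptions of [9].

**The Skorokhod problem.** For $y\in G$ let

$$N(y)=\{\gamma:\langle\gamma,y-z\rangle\ge0\text{ for all }z\in G\}.$$

This is the cone of outward normals, and it equals $\{0\}$ at interior points. Following [9], we call a triple $(\phi,\psi,\eta)$ of continuous paths *associated* if $\phi=\psi+\eta$ stays in $G$, $\eta$ has finite variation, and

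$$\eta(t)=-\int_0^t\gamma\,d|\eta|,$$

where $\gamma(t)$ is a unit vector in $N(\phi(t))$ for $d|\eta|$-almost every $t$. The definition gives the inequality on which Tanaka's theory [16] is based:

$$\langle\phi-f,d\eta\rangle\le0\quad\text{for every continuous $G$-valued path }f. \tag{2.1}$$

If two associated triples have the same $\psi$, then

$$d|\phi_1-\phi_2|^2=2\langle\phi_1-\phi_2,d\eta_1-d\eta_2\rangle\le0.$$

Thus $\psi$ has at most one reflection $\phi$, which we denote by $\tilde\psi$.

Let $w$ be a $d_1$-dimensional Wiener process with respect to some filtration. A solution of (1.1) is a continuous adapted process $x^\varepsilon$ such that $(x^\varepsilon,x^\varepsilon-\xi^\varepsilon,\xi^\varepsilon)$ is almost surely associated. When $G$ has nonempty interior, a unique solution exists [16]. Our argument applies to any given solution.

We shall only need to construct reflections of absolutely continuous paths. The next lemma and its proof by penalization are classical; see Brézis [6].

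**Lemma 2.1.** *For every $v\in L^2$, the path $x+\int_0^\cdot v\,dr$ has an absolutely continuous reflection, denoted by $R(v)$. Moreover:*

(a) *$|R(v)(t)-R(\bar v)(t)|\le\int_0^t|v-\bar v|\,dr$ for all $v,\bar v\in L^2$ and $t\le T$;*

(b) *if $v_n\to v$ weakly in $L^2$, then $R(v_n)\to R(v)$ uniformly.*

**Proof.** Existence and (b) come from the same passage to the limit. Suppose that $v_n\to v$ weakly, that $\phi_n=x+\int_0^\cdot(v_n-k_n)\,dr$, and that for every $z\in G$ and $t\le T$,

$$\|k_n\|_2\le\|v_n\|_2,\qquad \langle k_n,\phi_n-z\rangle\ge0\ \text{ a.e.},\qquad \operatorname{dist}(\phi_n(t),G)\to0. \tag{2.2}$$

Any subsequence has a further subsequence along which $k_n$ converges weakly to some $k$. Along it, $\phi_n$ converges pointwise to the $G$-valued path $\phi=x+\int_0^\cdot(v-k)\,dr$. The convergence is uniform because the $\dot\phi_n$ are bounded in $L^2$. Hence $\int_I\langle k,\phi-z\rangle\,dr\ge0$ for every interval $I$ and every $z\in G$. Taking $z$ in a countable dense set gives $k\in N(\phi)$ a.e. So $\phi$ is the reflection of $x+\int_0^\cdot v\,dr$, and by uniqueness the whole sequence converges to it.

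For existence, put $p(y)=y-\Pi_G(y)$, where $\Pi_G$ is the nearest point projection. The map $p$ is Lipschitz, is the gradient of $|p|^2/2$, and satisfies $\langle p(y),y-z\rangle\ge0$ for $z\in G$. Solve $\dot\phi_n=v-k_n$ with $k_n=np(\phi_n)$ and $\phi_n(0)=x$. Then

$$n|p(\phi_n(t))|^2=2\int_0^t\langle k_n,v-k_n\rangle\,dr\le\int_0^t\big(|v|^2-|k_n|^2\big)\,dr.$$

Thus (2.2) holds with $v_n=v$. It follows that $R(v)$ exists and that its $k$ satisfies $\|k\|_2\le\|v\|_2$. In the situation of (b), the paths $\phi_n=R(v_n)$ therefore satisfy (2.2), which proves (b).

For (a), put $e=R(v)-R(\bar v)$. By (2.1), $\langle e,\dot e\rangle\le\langle e,v-\bar v\rangle$ a.e. Hence $\frac{d}{dt}|e|\le|v-\bar v|$ a.e. Q.E.D.

By (a), $R(v)(t)$ is a continuous function of the restriction of $v$ to $[0,t]$. Consequently $R(v)$ is adapted whenever $v$ is progressively measurable with paths in $L^2$.

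Let $\mathcal G$ be the set of $G$-valued paths in $C_x[0,T]$. The second lemma is Picard iteration with its usual error bound.

**Lemma 2.2.** *Let $g:[0,T]\times G\to R^d$ be measurable, with $g(\cdot,x)\in L^2$ and $|g(t,y)-g(t,z)|\le\kappa(t)|y-z|$ for some $\kappa\in L^2$. Define $\Lambda f=R\big(g(\cdot,f(\cdot))\big)$. Then $\Lambda$ has a unique fixed point $f^*$ in $\mathcal G$. For every $f\in\mathcal G$, the iterates $\Lambda^nf$ converge uniformly to $f^*$, and*

$$\|f-f^*\|\le\exp\Big(\int_0^T\kappa\,dt\Big)\,\|f-\Lambda f\|.$$

**Proof.** Lemma 2.1(a) and induction give

$$|\Lambda^nf(t)-\Lambda^n\bar f(t)|\le\frac1{n!}\Big(\int_0^t\kappa\,dr\Big)^n\|f-\bar f\|.$$

So $\Lambda$ is continuous and has at most one fixed point. Taking $\bar f=\Lambda f$ and summing over $n\ge0$ proves the remaining assertions. Q.E.D.

For $f\in\mathcal G$ and an $R^{d_1}$-valued control $u\in L^2$, define

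$$\Gamma(f,u)=R\big(b(f)+\sigma(f)u\big),\qquad J(u)=\tfrac12\|u\|_2^2.$$

Lemma 2.2, with $\kappa=K(1+|u|)$, gives a unique path $\phi^u\in\mathcal G$ such that $\phi^u=\Gamma(\phi^u,u)$. This path solves (1.1) with $\varepsilon\,dw$ replaced by $u\,dr$. Setting $c(s)=\exp\big(KT+K\sqrt{2sT}\big)$, we also obtain

$$\|f-\phi^u\|\le c(s)\,\|f-\Gamma(f,u)\|\qquad\text{whenever }f\in\mathcal G\text{ and }J(u)\le s. \tag{2.3}$$

## 3. Large deviations for reflected diffusions

With the convention $\inf\emptyset=\infty$, let

$$L(y,\beta)=\inf\big\{\tfrac12|u|^2:\ u\in R^{d_1},\ b(y)+\sigma(y)u=\beta\big\}.$$

This agrees with the function $L$ of [9] in both cases considered there. If $a$ is invertible, the minimizer is $\sigma'a^{-1}(\beta-b)$, and

$$L=\tfrac12(\beta-b)'a^{-1}(\beta-b).$$

If $a=\operatorname{diag}(a_{11},0)$ with $a_{11}$ invertible, the rows of $\sigma$ in the second block vanish. Then $L=\frac12(\beta_1-b_1)'a_{11}^{-1}(\beta_1-b_1)$ when $\beta_2=b_2$, and $L=\infty$ otherwise.

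The action functional and its level sets are

$$S_x(T,\phi)=\inf\Big\{\int_0^TL(\phi,\dot\psi)\,dt:\ \psi\text{ absolutely continuous},\ \tilde\psi=\phi\Big\},$$

$$\Phi_x(s)=\{\phi\in C_x[0,T]:S_x(T,\phi)\le s\}.$$

**Theorem 3.1.** *Assume* (A1) *and* (A2), *and for each $\varepsilon>0$ let $x^\varepsilon$ solve* (1.1). *Then*

(i) *$S_x(T,\cdot)$ is lower semicontinuous on $C_x[0,T]$;*

(ii) *$\Phi_x(s)$ is compact for every $s\in[0,\infty)$.*

*Furthermore, for every Borel set $A\subset C_x[0,T]$,*

(iii) $\displaystyle\limsup_{\varepsilon\to0}\varepsilon^2\log P_x\{x^\varepsilon\in A\}\le-\inf_{\phi\in\bar A}S_x(T,\phi)$;

(iv) $\displaystyle\liminf_{\varepsilon\to0}\varepsilon^2\log P_x\{x^\varepsilon\in A\}\ge-\inf_{\phi\in A^\circ}S_x(T,\phi)$.

**Comment.** We compare $x^\varepsilon$ with $\Gamma(x^\varepsilon,u)$. Both have their coefficients evaluated along $x^\varepsilon$, so the drift $b$ cancels in their difference, and both reflection terms have a favorable sign. The deterministic bound (2.3) then takes us to $\phi^u$. The control $u$ will be a feedback in (iii) and nonrandom in (iv).

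Parts (i) and (ii) are proved in section 4, which uses no probability. So is the control form of the action,

$$S_x(T,\phi)=\inf\{J(u):u\in L^2,\ \phi^u=\phi\}. \tag{3.1}$$

In the rest of this section we write $X=x^\varepsilon$. We use the maximal inequality in the following form: if $Y$ is a nonnegative continuous local martingale with $Y(0)$ constant, then $P\{\sup_{t\le T}Y(t)\ge\lambda\}\le Y(0)/\lambda$ for every $\lambda>0$.

For a progressively measurable control $u$ with paths in $L^2$, put

$$M(t)=\varepsilon\int_0^t\langle u,dw\rangle-\frac12\int_0^t|u|^2\,dr. \tag{3.2}$$

Then $\exp(M/\varepsilon^2)$ is a positive local martingale starting at 1.

**Lemma 3.1.** *For any such control $u$, the error $e=X-\Gamma(X,u)$ satisfies, almost surely for all $t\le T$,*

$$|e(t)|^2\le2\int_0^t\big\langle\sigma(X)'e,\ \varepsilon\,dw-u\,dr\big\rangle+\varepsilon^2C^2T. \tag{3.3}$$

**Proof.** The process $y=\Gamma(X,u)$ is adapted and absolutely continuous. If $\eta$ is its reflection term, then

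$$de=\sigma(X)(\varepsilon\,dw-u\,dt)+d\xi^\varepsilon-d\eta,\qquad e(0)=0.$$

Apply Itô's formula to $|e|^2$. The reflection terms contribute $2\langle X-y,d\xi^\varepsilon\rangle+2\langle y-X,d\eta\rangle$, which is nonpositive by (2.1). The second order term is $\varepsilon^2|\sigma(X)|^2dt\le\varepsilon^2C^2dt$. Q.E.D.

**Lemma 3.2.** *Inequality* (1.2) *holds for all $s>0$ and $\varepsilon>0$.*

**Proof.** For each sample path, apply Lemma 2.2 to

$$g(t,z)=b(X(t))+\varepsilon^{-1}a(X(t))\,(X(t)-z),\qquad\kappa=C^2/\varepsilon.$$

The fixed point $y$ is adapted, since the iterates starting from the constant path $x$ are adapted. Define

$$u=\varepsilon^{-1}\sigma(X)'(X-y).$$

Then $y=\Gamma(X,u)$, so Lemma 3.1 applies with $\sigma(X)'e=\varepsilon u$. Dividing (3.3) by $2\varepsilon$ and using (3.2) gives

$$\frac{|e(t)|^2}{2\varepsilon}+\frac12\int_0^t|u|^2\,dr\ \le\ M(t)+\frac{\varepsilon C^2T}{2}. \tag{3.4}$$

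By the maximal inequality for $\exp(M/\varepsilon^2)$,

$$P_x\Big\{\sup_{t\le T}M(t)\ge s-\frac{\varepsilon C^2T}{2}\Big\}\le\exp\Big(-\frac s{\varepsilon^2}+\frac{C^2T}{2\varepsilon}\Big).$$

Outside this event, (3.4) gives both $J(u)\le s$ and $\|e\|\le\sqrt{2s\varepsilon}$. For each such sample path, $\phi^u\in\Phi_x(s)$ by (3.1), and $\|X-\phi^u\|\le c(s)\sqrt{2s\varepsilon}$ by (2.3). Q.E.D.

**Proof of (iii).** We may assume that the infimum is positive. Let $0<s<\inf_{\bar A}S_x(T,\cdot)$. The compact set $\Phi_x(s)$ is disjoint from the closed set $\bar A$, so the distance between them is positive. For small $\varepsilon$ it exceeds $c(s)\sqrt{2s\varepsilon}$, and Lemma 3.2 gives

$$\varepsilon^2\log P_x\{X\in\bar A\}\le-s+\varepsilon C^2T/2.$$

Let $\varepsilon\to0$, and then let $s$ increase to the infimum. Q.E.D.

**Proof of (iv).** We use the classical change of measure, as in [10]. Let $\phi\in A^\circ$ and $S_x(T,\phi)<s<\infty$. By (3.1) there is a nonrandom $u$ with $\phi^u=\phi$ and $J(u)<s$. Choose $\delta>0$ so that the ball of radius $c(s)\delta$ about $\phi$ lies in $A^\circ$.

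By Girsanov's theorem, $dQ=\exp(M(T)/\varepsilon^2)\,dP_x$ defines a probability under which $\bar w=w-\varepsilon^{-1}\int_0^\cdot u\,dr$ is a Wiener process. Inequality (3.3) becomes

$$|e(t)|^2\le\varepsilon^2C^2T+2\varepsilon\int_0^t\langle\sigma(X)'e,d\bar w\rangle.$$

The right side is therefore a nonnegative local martingale under $Q$, and the maximal inequality gives

$$Q\{\|e\|\ge\delta\}\le\varepsilon^2C^2T/\delta^2.$$

Also $M(T)=J(u)+\varepsilon\int_0^T\langle u,d\bar w\rangle$, so Chebyshev's inequality gives

$$Q\{M(T)>s\}\le2\varepsilon^2J(u)/(s-J(u))^2.$$

Consider the event $\{\|e\|<\delta,\ M(T)\le s\}$. On it, $\|X-\phi\|<c(s)\delta$ by (2.3), and $dP_x/dQ\ge\exp(-s/\varepsilon^2)$. Hence

$$P_x\{\|X-\phi\|<c(s)\delta\}\ge\exp\Big(-\frac{s}{\varepsilon^2}\Big)\Big(1-\frac{\varepsilon^2C^2T}{\delta^2}-\frac{2\varepsilon^2J(u)}{(s-J(u))^2}\Big). \tag{3.5}$$

Thus $\liminf_{\varepsilon\to0}\varepsilon^2\log P_x\{X\in A^\circ\}\ge-s$. Let $s$ decrease to $S_x(T,\phi)$, and then optimize over $\phi\in A^\circ$. Q.E.D.

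**Time dependent coefficients.** Suppose that $b(t,y)$ and $\sigma(t,y)$ are Borel and satisfy (A2) in $y$, uniformly in $t$. Define $L(t,y,\beta)$ accordingly. No step in sections 2 to 4 uses regularity of the coefficients in time. Theorem 3.1 therefore holds, with the same proof, for any solutions of the time dependent equation.

## 4. Properties of the action functional

The control form of the action was noted in [9, section 4]. Deducing compactness from the weak continuity of $u\mapsto\phi^u$ is the usual argument, as in [7, 15].

**Lemma 4.1.** *Formula* (3.1) *holds for every $\phi\in C_x[0,T]$.*

**Proof.** Suppose that $\phi=\phi^u$. The path $\psi=x+\int_0^\cdot(b(\phi)+\sigma(\phi)u)\,dr$ satisfies $\tilde\psi=\phi$ and $L(\phi,\dot\psi)\le|u|^2/2$ a.e. Hence $S_x(T,\phi)\le J(u)$.

Conversely, let $\psi$ be absolutely continuous with $\tilde\psi=\phi$ and $\int_0^TL(\phi,\dot\psi)\,dt<\infty$. For a.e. $t$, the equation $\dot\psi=b(\phi)+\sigma(\phi)u$ has a solution. Its solution of least norm is $u=\sigma(\phi)^+(\dot\psi-b(\phi))$, where

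$$\sigma^+=\lim_{n\to\infty}\sigma'(a+n^{-1}I)^{-1}$$

is the pseudoinverse. This $u$ is measurable, and $J(u)=\int_0^TL(\phi,\dot\psi)\,dt$. In particular $u$ and $\dot\psi$ belong to $L^2$. Therefore $\phi=R(\dot\psi)=\Gamma(\phi,u)$, which means that $\phi=\phi^u$. Q.E.D.

**Lemma 4.2.** *Parts* (i) *and* (ii) *of Theorem 3.1 hold.*

**Proof.** The ball $B_\rho=\{u:J(u)\le\rho\}$ is weakly sequentially compact. Let $u_n\to u$ weakly in $B_\rho$, and put $f=\phi^u$, so that $f=\Gamma(f,u)$. Then $b(f)+\sigma(f)u_n$ converges weakly to $b(f)+\sigma(f)u$. By (2.3) and Lemma 2.1(b),

$$\|\phi^u-\phi^{u_n}\|\le c(\rho)\,\|\Gamma(f,u)-\Gamma(f,u_n)\|\to0.$$

Hence $\{\phi^u:u\in B_\rho\}$ is compact. By (3.1), $\Phi_x(s)$ is the intersection of these sets over $\rho>s$, so it is compact too. A function with closed level sets is lower semicontinuous. Q.E.D.

The proof of Theorem 3.1 is now complete.

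## 5. Extensions and comments

**5.1 Uniformity.** The constants in (1.2) and (3.5) depend on the model only through $C$, $K$ and $T$. Both estimates are therefore uniform in the initial point, even when $G$ is unbounded.

**5.2 Comparison with the weak convergence proof.** In its streamlined form [12], that proof has three parts:

1. weak continuity of $u\mapsto\phi^u$;
2. convergence of the controlled diffusions to the controlled paths, for random controls of bounded energy;
3. the variational representation, and the passage from it to the Laplace principle and then to (iii) and (iv).

The first part appears here in Lemma 4.2. The second is needed only for one nonrandom control at a time, and it follows at once from (3.3). The third is replaced by inequality (3.4) and a deterministic shift of the Wiener process.

**5.3 Stochastic approximation and other domains.** In [9, section 5], estimates for projected algorithms are deduced from the time dependent form of Theorem 3.1 by a separate comparison argument. We have proved the diffusion theorem used there, but have not revisited that comparison. Nonconvex domains and oblique reflection, for which (2.1) fails, are also outside the scope of this paper.
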